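\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{\huge Consistent loss estimation for arbitrary estimators:\\
a necessary and sufficient condition on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the memoryless noise models in which the loss of every estimator, however discontinuous, can be consistently estimated from the data on which it was computed.
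For bounded signals and under mild regularity of the model, the answer is a condition on a single observation.
Compactly supported additive noise, such as uniform noise, satisfies it.
The same uniform noise on a circle violates it, even when the model is identifiable.
For inverse problems with random quantized measurements, we prove that no noise is needed at all: if some rule guesses a new measurement with probability bounded above one half, then the prediction error of every algorithm can be estimated.
This gives consistent estimates of the full reconstruction error of any decoder in noisy and in one-bit compressed sensing.
\end{abstract}

\section{Introduction}
Let $Y=(Y_1,\dots,Y_n)$ be a noisy version of a signal $x_0\in\Theta^n$. Its entries are independent, and $Y_i$ has density $p_{x_{0,i}}$, where the family $(p_x)_{x\in\Theta}$ is known. For an estimator $y\mapsto f(y)\in\Aa^n$ and a loss function $\ell:\Theta\times\Aa\to[0,1]$, the realized loss is
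\begin{equation}\label{eq:loss}
 L\{f\}(x_0,Y)=\frac1n\sum_{i=1}^n \ell\big(x_{0,i},f_i(Y)\big).
\end{equation}
To assess $f$ or to select its parameters, one needs an estimate of \eqref{eq:loss} that uses $Y$ only.

For Gaussian noise, quadratic loss and weakly differentiable $f$, Stein's estimate \cite{stein} is unbiased, and it is consistent under bounds on the Jacobian \cite{bellec}. Deledalle, Peyr\'e and Fadili \cite{score} observed that consistency can survive when unbiasedness is lost. They built a consistent estimate, SCORE, for hard thresholding, and left open the case of other discontinuous estimators and of inverse problems.

Stein's formula has since been extended to piecewise regular maps \cite{tibshirani,mikkelsen}, and versions exist for particular non-Gaussian laws \cite{averkamp,eldar}. Randomization methods \cite{tian,oliveira,liu} accept any $f$, but they evaluate it on noisier data. For discrete channels, the usual unbiased estimate can fail to identify the better of two denoisers \cite{ordentlich}. In supervised learning, some algorithms have a test error that admits no consistent estimate \cite{gastpar,feldman}. The consistency results for the loss in these works all restrict $f$, by smoothness, stability or complexity.

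Here $f$ is only assumed measurable, and we ask what is required of the model. The difficult models are those with bounded noise or no noise. Perturbing such data can produce a vector that is impossible under $x_0$, and $f$ may behave arbitrarily there.

Our target is the loss and not its mean, the risk. The two are equivalent when the loss concentrates, as for hard thresholding, but in general the risk is out of reach. For instance, with Gaussian noise, quadratic loss and $f_i(y)=\ind\{y_1>0\}$, it depends at order one on $x_{0,1}$, which is observed once.

\section{Consistent loss estimation for arbitrary estimators}

The densities $p_x(y)$ are jointly measurable, and are taken with respect to a probability $\nu$ on a standard Borel space. We use the integrability condition
\begin{equation}\label{eq:A}
 \sup_{x\in\Theta}\int p_x\,(\log_+p_x)^2\,d\nu\le B<\infty ,\qquad B\ge 1 .
\end{equation}
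For denoising we call the model \emph{regular} if \eqref{eq:A} holds, $\Theta$ is a compact metric space, and $x\mapsto p_x$ is continuous in $L^1(\nu)$. Nothing is assumed about the supports. Additive noise on a compact $\Theta\subset\RR$ is regular whenever its density is bounded and has a finite moment of some positive order (take $\nu$ Cauchy).

By a \emph{continuous loss} we mean a continuous $\ell$ with $\Aa$ compact metric. The best accuracy attainable for the worst estimator is
\begin{equation}\label{eq:Rn}
 R_n(\ell)=\sup_f\ \min_T\ \sup_{x_0\in\Theta^n}\ \EE\,\big|T(Y)-L\{f\}(x_0,Y)\big| ,
\end{equation}
where $f$ and $T$ are measurable. The minimization over $T$ is a convex problem involving only $f$, $\ell$ and the model. Its solution plays the role of SCORE for $f$.

The criterion concerns one coordinate. Let $X$ be random in $\Theta$. Let $U$ be a \emph{side information}, that is, a random variable in a standard Borel space jointly distributed with $X$. Given $(U,X)$, let $Y$ have density $p_X$. Write $q$ for the density of $Y$ and $q_u$ for its density given $U=u$. We say that $U$ is \emph{flat} if, for almost every $u$,
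\begin{equation}\label{eq:flat}
 q_u=\frac{q\,\ind_{E_u}}{w_u}\quad\nu\text{-a.e.},\qquad\text{where}\quad E_u=\{q_u>0\},\quad w_u=\int_{E_u}q\,d\nu .
\end{equation}
So a flat side information excludes some outputs and leaves the odds between the others unchanged. In the language of \cite{heitjan}, it is a coarsening at random of $Y$. In that of \cite{ppv}, the information density of $(U,Y)$ has no dispersion given $U$.

We can now state the results. All proofs are in Section~\ref{sec:proof}.

\begin{thm}\label{thm:main}
For a regular model, the following are equivalent.
\begin{enumerate}
\item $R_n(\ell)\to0$ for every continuous loss $\ell$.
\item Whatever the law of $X$, every flat side information is independent of $X$ given $Y$.
\end{enumerate}
If 2) fails, then $\inf_n R_n(\ell)>0$ for some continuous loss $\ell$.
\end{thm}

The model is \emph{identifiable} if $q_\pi=\int p_x\,\pi(dx)$ determines the probability $\pi$.

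\begin{cor}\label{cor:noise}
A regular model satisfies $R_n(\ell)\to0$ for every continuous loss in each of the following cases.
\begin{enumerate}
\item[a)] It is identifiable, and there is a set of outputs of positive $\nu$-measure on which all the $p_x$ are positive.
\item[b)] $\Theta\subset\RR$ and $Y_i=x_{0,i}+W_i$, where the density of $W_i$ vanishes on a half-line and is positive on some interval.
\end{enumerate}
In particular, the conclusion holds for every regular additive noise whose density is positive exactly on a finite union of intervals, bounded or not.
\end{cor}

We turn to inverse problems. Now $Y_i=(\phi_i,z_i)$, $i\le n$, are i.i.d.\ with density $p_{x_0}$. The probe $\phi_i$ has a known law $\mu$, and $z_i$ is the measurement, which may be a deterministic function of $(\phi_i,x_0)$. The signal $x_0$ ranges over an arbitrary set $\Theta$, and the whole model may change with $n$. An algorithm and a bounded loss together define a measurable function $v(Y,\cdot)$ with values in $[0,1]$. The prediction error on a new measurement is
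\[
 \Err\{v\}(x_0,Y)=\int v(Y,y)\,p_{x_0}(y)\,\nu(dy).
\]

\begin{thm}\label{thm:inverse}
Assume one of the following, with constants independent of $n$.
\begin{enumerate}
\item[a)] The measurements belong to a fixed finite set. Moreover, for some $\gamma>0$, a rule built from $\lfloor n/2\rfloor$ observations guesses a new $z$ from its probe with accuracy at least $\frac12+\gamma$, with probability tending to one uniformly in $x_0$.
\item[b)] Condition \eqref{eq:A} holds and $\sup_{x,x'}\KL(p_x\|p_{x'})\le\kappa<\infty$.
\end{enumerate}
Then
\[
 \sup_v\ \min_T\ \sup_{x_0\in\Theta}\ \EE\,\big|T(Y)-\Err\{v\}(x_0,Y)\big|\longrightarrow0 .
\]
\end{thm}

The rule in a) need not be related to the algorithm being assessed. A constant guess suffices if a fixed value of $z$ always has probability at least $\frac12+\gamma$. This covers unbalanced classification with a known law of the features, and noiseless random sampling of a sparse quantized image.

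\begin{cor}\label{cor:cs}
Let $\phi_i\sim\Nn(0,\mathrm{Id}_N)$ with $N=N(n)$, and let $\hat x$ be any measurable decoder with values in $\Theta$. Then $\norm{\hat x-x_0}$ can be consistently estimated, uniformly over $x_0\in\Theta$, in each of the following cases.
\begin{enumerate}
\item[a)] $\Theta$ is the unit sphere and $z_i=\sign(\langle\phi_i,x_0\rangle-\tau)$ with $\tau$ fixed, where either $\tau\ne0$ and $N$ is arbitrary, or $\tau=0$ and $N=O(n)$.
\item[b)] $\Theta$ is the unit ball, $N$ is arbitrary, and $z_i=\langle\phi_i,x_0\rangle+W_i$ with $W_i\sim\Nn(0,\sigma^2)$ and $\sigma>0$ fixed.
\end{enumerate}
\end{cor}

Unlike the projected risk estimated in \cite{eldar}, this error includes the component in the kernel of the sensing matrix.

\section{Examples and conclusions}

Let the noise be uniform on $[0,\alpha]$. If the signal takes values in an interval, of any fixed length, Corollary~\ref{cor:noise} applies. Suppose instead that signal and data are phases in $\RR/\mathbb{Z}$, and that $\alpha\in(0,1)$ is irrational. No Fourier coefficient of the noise vanishes, so the model is identifiable. However, if $X$ is uniform then $U=X$ is flat, and it is not independent of $X$ given $Y$. By Theorem~\ref{thm:main}, some estimator has a loss that cannot be consistently estimated.

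The constant $\frac12$ in Theorem~\ref{thm:inverse} is sharp, by the following adaptation of an example in \cite{feldman}. In Corollary~\ref{cor:cs}~a), take $\tau=0$, $N=2^n$, and $x_0$ uniform on the canonical basis. A constant guess has accuracy $\frac12$. Let $\hat x$ be the first basis vector that reproduces all the signs. With probability tending to $1/e$, exactly two basis vectors do. The probability of predicting a new sign wrongly is then $0$ or $\frac12$, with equal posterior weights, so it cannot be estimated. Any fixed threshold $\tau\neq0$ removes this obstruction.

Whenever our positive results apply, minimizing the estimates over a fixed finite grid of parameters attains the best realized loss on the grid, up to $o(1)$ in expectation.

These are existence results. The estimate solves the infinite-dimensional convex problem in \eqref{eq:Rn}, and the proofs give neither an efficient algorithm nor a useful rate. Finding these is the natural next step. We also do not know whether every regular additive noise satisfies the criterion of Theorem~\ref{thm:main}, without the support conditions of Corollary~\ref{cor:noise}.

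\section{Proof}\label{sec:proof}

We put a prior on the signal and compare two observers. One has lost $k$ observations and the other has $k$ extra ones. The log-likelihood of the data that separate them is of order $k$. If these data were far from flat, resampling $k^3$ other coordinates would move it by order $k^{3/2}$, which is a contradiction.

Revealing a few random coordinates is the pinning device of \cite{montanari}. The pigeonhole over rapidly growing scales is that of the strong regularity lemma \cite{afks}. Comparing posteriors under resampled noise is in the spirit of \cite{reeves}, and Poisson codebooks appear in \cite{li}.

We begin with two standard facts. A reduction like the first is noted in \cite{feldman}.

\begin{lem}\label{lem:minimax}
In a dominated model, let $L(x_0,Y)\in[0,1]$. Then $\inf_T\sup_{x_0}\EE|T-L|$ is attained. It equals the supremum, over finitely supported priors, of the Bayes risk $\inf_T\EE|T-L|$.
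\end{lem}
\begin{proof}
The set $\{0\le T\le1\}$ is convex and weak-$*$ compact in $L^\infty$ of the dominating probability. The averaged risk is affine in the prior and continuous for total variation. It is convex and weak-$*$ lower semicontinuous in $T$, as a supremum of continuous affine maps. Sion's minimax theorem \cite{sion} applies.
\end{proof}

In the next two lemmas the signal $X=(X_1,\dots,X_n)$ has a finitely supported prior, and only \eqref{eq:A} is assumed. Put $b=\sqrt{B+1}$.

\begin{lem}\label{lem:pred}
Let $\Ff\subset\Ff'$ be $\sigma$-fields independent of $Y_j$ given $X$, and let $q,q'$ be the densities of $Y_j$ given $\Ff,\Ff'$. Then $\EE\log q(Y_j)\ge0$ and $\norm{\log q(Y_j)}_2\le b$. Moreover $R=\log (q'(Y_j)/q(Y_j))$ satisfies
\[
 \EE\min(R^2,1)\le3\,\EE R .
\]
\end{lem}
\begin{proof}
The first quantity is an expected relative entropy. The density $q$ is a mixture of the $p_x$, the map $t\mapsto t(\log_+t)^2$ is convex, and $t(\log t)^2\le1$ on $[0,1]$. Hence $\int q(\log q)^2d\nu\le B+1$. Finally, $\EE e^{-R}\le1$, and $e^{-r}-1+r\ge\min(r^2,1)/3$ for all real $r$.
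\end{proof}

Fix $\psi:\Theta\to[0,1]$. Given $X$, let $Y,Y',\tilde Y$ be independent copies of the data, and let $\xi_i$ be further independent bits with means $\psi(X_i)$. Relabel the coordinates by an independent uniform permutation $\Sigma$, and include $\Sigma$ in every conditioning. The expectations below then depend on the index sets only through their sizes.

For sets $A,C$ not containing $j$, let $q_j[A,C]$ be the density of $Y_j$ given $(Y_i)_{i\notin A\cup\{j\}}$ and $(Y'_i,\xi_i)_{i\in C}$. Define
\[
 h(-|A|)=\EE\log q_j[A,\emptyset](Y_j),\qquad h(|C|)=\EE\log q_j[\emptyset,C](Y_j).
\]
By Lemma~\ref{lem:pred}, $h$ is nondecreasing on $\{1-n,\dots,n-1\}$, with values in $[0,b]$. For disjoint $A,C$ of the same size $k$, set
\[
 q_j^-=q_j[A,\emptyset],\qquad q_j^+=q_j[\emptyset,C],\qquad
 \lambda_j=\log\frac{q_j^+}{q_j^-},\qquad D_j=\lambda_j(Y_j)-\lambda_j(Y_j').
\]
We call \emph{coarse} and \emph{fine} the data defining $q_j^-$ and $q_j^+$. The fine data contain the coarse data, and neither contains $Y_j$ or $Y_j'$.

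\begin{lem}\label{lem:key}
Let $K\ge2$ be an integer and $n\ge K^{4^K}$. For every finitely supported prior there is an integer $k\in[K,n^{1/4}]$ such that
\begin{align}
 h(k+k^3)-h(k-1)+h(1-k)-h(-k-k^3)&\le b/K,\label{eq:plateau}\\
 \EE\min(D_j^2,1)&\le120\,b^{3/2}K^{-1/2}.\label{eq:disp}
\end{align}
\end{lem}
\begin{proof}
Let $k_r=K^{4^r}$. For $0\le r<K$, the intervals $\pm[k_r-1,k_{r+1}-1]$ have disjoint interiors, and $k_r+k_r^3\le k_{r+1}-1$. The total increase of $h$ is at most $b$, so \eqref{eq:plateau} holds for some $k=k_r$.

Choose a set $M$ of $k^3$ indices disjoint from $A\cup C$. For $j\in M$, define $\tilde q_j^\pm$ and $\tilde\lambda_j$ by replacing $Y_{M\setminus\{j\}}$ with $\tilde Y_{M\setminus\{j\}}$. Put $\tilde D_j=\tilde\lambda_j(Y_j)-\tilde\lambda_j(Y'_j)$. Let $\chi$ denote clipping to $[-1,1]$.

\emph{Step 1: $\tilde D_j$ is close to $D_j$.}
Both $q_j^-$ and $\tilde q_j^-$ are densities of $Y_j$ given data that contain $(Y_i)_{i\notin A\cup M}$. Their mean logarithms equal $h(-k)$, against $h(1-k-k^3)$ for this common part. Both $q_j^+$ and $\tilde q_j^+$ are densities of $Y_j$ given a part of
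\[
 (Y_i)_{i\ne j},\qquad (Y'_i,\xi_i)_{i\in C},\qquad(\tilde Y_i,\xi_i)_{i\in M\setminus\{j\}} .
\]
Their mean logarithms equal $h(k)$, against $h(k+k^3-1)$ for the whole. Four applications of Lemma~\ref{lem:pred}, together with \eqref{eq:plateau} and the triangle inequality, give
\[
 \big\|\min\big(|\lambda_j(Y_j)-\tilde\lambda_j(Y_j)|,1\big)\big\|_2\le4\sqrt{3b/K}.
\]
The same bound holds at $Y_j'$, by symmetry. Since $|\chi(s)-\chi(t)|\le2\min(|s-t|,1)$, we get
\begin{equation}\label{eq:stable}
 \norm{\chi(D_j)-\chi(\tilde D_j)}_2\le16\sqrt{3b/K}.
\end{equation}

\emph{Step 2: $D_j$ and $\chi(\tilde D_j)$ are nearly orthogonal.}
Put $s_j=\chi(\tilde D_j)$ and condition on all variables except $(Y_M,Y'_M)$, including $X$. Then $s_j$ is a function of the i.i.d.\ pair $(Y_j,Y'_j)$ alone, and it changes sign when the pair is swapped. The $s_j$ are therefore conditionally independent and centered, and $\norm{\sum_{j\in M}s_j}_2\le k^{3/2}$.

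Let $\Lambda$ be the logarithm of the density of $(Y_A,Y'_C,\xi_C)$ given $(Y_i)_{i\notin A}$, evaluated at the observed values. For the bits we use the uniform reference law, for which the bound \eqref{eq:A} also holds. By the chain rule, $\Lambda$ is a sum of $3k$ terms of the kind bounded in Lemma~\ref{lem:pred}. Hence $\norm{\Lambda}_2\le3kb$.

By Bayes' formula, $\Lambda-\lambda_j(Y_j)$ is the logarithm of the density of the same variables given $(Y_i)_{i\notin A\cup\{j\}}$. It does not depend on $(Y_j,Y_j')$. Swapping this pair gives $2\,\EE[\Lambda s_j]=\EE[D_js_j]$. Averaging over $j\in M$ and using the Cauchy--Schwarz inequality,
\[
 \EE[D_js_j]=\frac2{k^3}\,\EE\Big[\Lambda\sum_{i\in M}s_i\Big]\le\frac{6b}{\sqrt k}.
\]
Finally, $\norm{D_j}_2\le4b$ and \eqref{eq:stable} yield
\[
 \EE\min(D_j^2,1)\le\EE[D_j\chi(D_j)]\le 6b/\sqrt K+64b\sqrt{3b/K},
\]
which implies \eqref{eq:disp}.
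\end{proof}

Below, $K$ is the largest integer allowed by Lemma~\ref{lem:key}. Thus $K\to\infty$, $k\to\infty$ and $k/n\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, 2) implies 1)]
Partition $\Aa$ into finitely many small cells. Up to an arbitrarily small uniform error, \eqref{eq:loss} is then a sum of a fixed number of terms of the form
\[
 L=\frac1n\s_{i} v_i(Y)\,\psi(x_{0,i}),
\]
where $v_i\in[0,1]$, and $\psi:\Theta\to[0,1]$ is continuous and independent of $n$ and $f$. By Lemma~\ref{lem:minimax}, it suffices to show that the Bayes risk for $L$ tends to zero along any sequence of weights $v$ and finitely supported priors.

\emph{Step 1: reduction to one coordinate.}
Take $k$ from Lemma~\ref{lem:key}. Let $\Ff^+$ be generated by $(\Sigma,Y,Y'_C,\xi_C)$, and $\Ff^-$ by $(\Sigma,(Y_i)_{i\notin A})$. In the original labeling, $C$ is a uniform sample drawn without replacement. So $\frac1k\sum_{i\in C}v_i(Y)\xi_i$ estimates $L$ with mean squared error at most $1/k$, and the same is then true of $\EE[L|\Ff^+]$.

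The statistic $\frac1n\sum_iv_i(Y)\EE[\psi(X_i)|\Ff^-]$ depends only on $Y$ and on the independent permutation. Comparing it with $\EE[L|\Ff^+]$ shows that the Bayes risk is at most $k^{-1/2}+2k/n+\delta_n$, where
\[
 \delta_n=\EE\,\big|\EE[\psi(X_j)|\Ff^+]-\EE[\psi(X_j)|\Ff^-]\big|,\qquad j\notin A\cup C.
\]
Suppose that $\delta_n\ge\delta>0$ along a subsequence.

\emph{Step 2: passage to the limit.}
Let $\pi^-$ and $\pi^+$ be the laws of $X_j$ given the coarse and the fine data. Then $q_j^\pm=q_{\pi^\pm}$ and $\EE[\pi^+|\pi^-]=\pi^-$. For any probabilities $\pi,\pi^\pm$ on $\Theta$, put
\[
 q^{(2)}_\pi=\int p_x\otimes p_x\,\pi(dx),\qquad m_\pi=\frac1{q_\pi}\int\psi(x)\,p_x\,\pi(dx),\qquad\lambda=\log\frac{q_{\pi^+}}{q_{\pi^-}},
\]
and
\begin{align*}
 J(\pi^-,\pi^+)&=\iint\min\big(|\lambda(y)-\lambda(y')|^2,1\big)\,q^{(2)}_{\pi^+}(y,y')\,\nu(dy)\nu(dy'),\\
 \Delta(\pi^-,\pi^+)&=\int|m_{\pi^+}-m_{\pi^-}|\,q_{\pi^+}\,d\nu .
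\end{align*}
In $J$, the minimum is set to $0$ unless $q_{\pi^+}$ and $q_{\pi^-}$ are positive at both $y$ and $y'$. In $\Delta$, the absolute value is set to $1$ where either density vanishes. We have $\EE\Delta=\delta_n$, and $\EE J\to0$ by \eqref{eq:disp}.

The maps $x\mapsto p_x$, $x\mapsto\psi(x)p_x$ and $x\mapsto p_x\otimes p_x$ are $L^1$-continuous on a compact space. So their integrals converge in $L^1$ when $\pi$ converges weakly. Extracting subsequences that converge almost everywhere and applying Fatou's lemma to $J$ and to $1-\Delta$, we see that $J$ is lower semicontinuous and $\Delta$ is upper semicontinuous.

By compactness, the law of $(\pi^-,\pi^+)$ converges along a further subsequence. In the limit, $\EE J=0$ and $\EE\Delta\ge\delta$. The identity $\EE[\pi^+|\pi^-]=\pi^-$ persists, since it can be tested against continuous functions. Condition on a suitable value $\pi$ of $\pi^-$. We obtain a random probability $U_0$ with mean $\pi$ such that $J(\pi,U_0)=0$ almost surely and $\EE\Delta(\pi,U_0)>0$.

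\emph{Step 3: a flat side information.}
Draw $X$ from $U_0$, and then $Y,Y'$ independently from $p_X$. The densities $q_{U_0}$ and $q_\pi$ are almost surely positive at $Y$ and $Y'$. So $J=0$ means that $\lambda(Y)=\lambda(Y')$ almost surely. These two variables are i.i.d.\ given $(U_0,X)$, hence they equal a function $c$ of $(U_0,X)$.

Given $U_0$, the variable $c$ takes countably many values, because each one corresponds to a level set of $\lambda$ of positive $\nu$-measure. Let $U=(U_0,c)$. Given $U$, the density of $Y$ is $q_{U_0}$ conditioned on $\{\lambda=c\}$, and on this set $q_{U_0}=e^cq_\pi$. Thus $U$ is flat. By 2), $U_0$ is independent of $X$ given $Y$. Hence $\EE\Delta(\pi,U_0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Let $U$ be flat and not independent of $X$ given $Y$. There is a continuous $\psi:\Theta\to[0,1]$ such that $m(u,y)=\EE[\psi(X)|U=u,Y=y]$ satisfies
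\[
 \delta=\EE\big(m(U,Y)-m(U',Y)\big)_+>0,
\]
where $U,U'$ are i.i.d.\ given $Y$. Take $\Aa=[0,1]$ and $\ell(x,a)=a\psi(x)$.

Let $\rho(du)=\PP(U\in du)/w_u$, a $\sigma$-finite measure. By \eqref{eq:flat} and Bayes' formula, for almost every $y$ with $q(y)>0$,
\begin{equation}\label{eq:post}
 \rho_y(du)=\ind\{y\in E_u\}\,\rho(du)\quad\text{is the law of $U$ given $Y=y$.}
\end{equation}

Let $\mathcal C$ be a Poisson process of words $u=(u_1,\dots,u_n)$ with intensity $\rho^{\otimes n}$, carrying independent uniform marks. Give the word $u$ the weight $w(u)=\prod_iw_{u_i}$. The total weight $Z$ has mean one.

Call $u$ compatible with $y$ if $y_i\in E_{u_i}$ for all $i$. By \eqref{eq:post}, the compatible words form a Poisson process whose intensity is the probability $\bigotimes_i\rho_{y_i}$. With probability $1/(2e)$ there are exactly two of them. Ordered by their marks, they are then i.i.d.\ words $u,u'$ of law $\bigotimes_i\rho_{y_i}$. In this case put $f_i(y)=\ind\{m(u_i,y_i)>m(u'_i,y_i)\}$, and otherwise put $f(y)=0$.

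Fix $\mathcal C$. Let $\EE_u$ refer to the prior under which the $x_{0,i}$ are independent, with the laws of $X$ given $U=u_i$. Under it, the density of the data multiplied by $w(u)$ is $q^{\otimes n}(y)$ if $u$ is compatible with $y$, and zero otherwise. The posterior mean of the loss is $\frac1n\sum_if_i(y)m(u_i,y_i)$. By Jensen's inequality and the triangle inequality, every $T$ satisfies
\begin{align*}
 Z\,\sup_{x_0}\EE|T-L\{f\}|&\ge\sum_{u\in\mathcal C}w(u)\,\EE_u|T-L\{f\}|\\
 &\ge\int\ind\{\text{exactly two compatible words}\}\,\frac1n\sum_i\big(m(u_i,y_i)-m(u'_i,y_i)\big)_+\,q^{\otimes n}d\nu^{\otimes n}.
\end{align*}
So $Z R_n(\ell)$ is at least the last integral. Averaging over $\mathcal C$ gives $R_n(\ell)\ge\delta/(2e)$ for every $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $U$ be flat. Let $\pi$ be the law of $X$ and $\pi_u$ its law given $U=u$. We use the pointwise versions $q=q_\pi$ and $q_u=q_{\pi_u}$, and the measure $\rho$ from the previous proof. The operator $Sg(u)=w_u\int g\,d\pi_u$ is a contraction from $L^1(\pi)$ to $L^1(\rho)$ and preserves integrals. Call $g\in L^1(\pi)$ \emph{neutral} if
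\[
 \int(Sg)^2d\rho=\Big(\int g\,d\pi\Big)^2 .
\]
This definition does not involve $y$, and that lets us pass from one output to another.

Let $\Theta_y=\{x:p_x(y)>0\}$ and $g_y(x)=p_x(y)$. If $g$ vanishes off $\Theta_y$, then $Sg(u)=0$ whenever $y\notin E_u$. By \eqref{eq:post}, such a $g$ is neutral if and only if $Sg$ is $\rho_y$-almost surely constant. Also $Sg_y=q(y)$ $\rho_y$-almost surely, by \eqref{eq:flat}. Therefore, for almost every $y$,
\begin{equation}\label{eq:subspace}
 \text{the neutral functions vanishing off $\Theta_y$ form a closed subspace of $L^1(\pi)$ containing $g_y$.}
\end{equation}
This holds trivially when $q(y)=0$, since then $\pi(\Theta_y)=0$. We have $\EE[\psi(X)|U=u,Y=y]=S(\psi g_y)(u)/q(y)$. So by Theorem~\ref{thm:main}, it suffices to show that $\psi g_y$ is neutral for every bounded $\psi$ and almost every $y$.

\emph{Case a).}
Apply \eqref{eq:subspace} at an output with $\Theta_y=\Theta$. It shows that all the neutral functions form a closed subspace. This subspace contains almost every $g_y$. If $\zeta\in L^\infty(\pi)$ annihilates it, then $\int p_x\zeta(x)\pi(dx)=0$, and identifiability gives $\zeta=0$. By the Hahn--Banach theorem, every function is neutral.

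\emph{Case b).}
Let $p$ be the noise density. By reflection and translation, assume that $\Theta\subset[0,\infty)$ and $\min\supp p=0$, with $p=0$ on $(-\infty,0)$. Choose $\delta>0$ such that $p$ is positive on an interval longer than $\delta$, and let $I_r=[r\delta,(r+1)\delta)$. Each set $I_r\cap\Theta$ lies in $\Theta_y$ for all $y$ in some interval. By \eqref{eq:subspace}, the neutral functions vanishing off $I_r$ form a closed subspace $N_r$.

We show by induction that $N_r=L^1(\pi|_{I_r})$. For almost every $y<(r+1)\delta$,
\[
 g_y\ind_{I_r}=g_y-\sum_{s<r}g_y\ind_{I_s}.
\]
All the terms on the right are neutral and vanish off $\Theta_y$. Hence $g_y\ind_{I_r}\in N_r$. So if $\zeta\in L^\infty(\pi|_{I_r})$ annihilates $N_r$, then $(\zeta\pi|_{I_r})*p=0$ almost everywhere on $(-\infty,(r+1)\delta)$.

Titchmarsh's theorem \cite{titchmarsh} states that $\min\supp(\mu_1*\mu_2)=\min\supp\mu_1+\min\supp\mu_2$ for nonzero finite signed measures with supports bounded below. It forces $\zeta=0$, which completes the induction.

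Now $\psi g_y=\sum_r\psi g_y\ind_{I_r}$ is a finite sum of neutral functions vanishing off $\Theta_y$. It is neutral by \eqref{eq:subspace}.

\emph{Last assertion.}
A finite union of intervals is either bounded, and then b) applies, or contains a half-line. In the second case a) applies, because additive models on a compact $\Theta$ are identifiable. Indeed, if $(\pi-\pi')*p=0$, the Fourier transform of $\pi-\pi'$ is entire and vanishes near the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
In case a), \eqref{eq:A} holds when $\nu$ is the product of $\mu$ and the uniform law. By Lemma~\ref{lem:minimax}, we may fix any sequence of functions $v$ and of finitely supported priors. Apply Lemma~\ref{lem:key} with $X_1=\dots=X_n=x_0$ and $\psi=\frac12$, so that the bits carry no information.

Extend the data to a sequence $Y_1,Y_2,\dots$ that is i.i.d.\ given $x_0$. By exchangeability, the coarse and fine data can be identified with its first $n-1-k$ and $n-1+k$ terms. Write $q^\pm$ for the corresponding predictive laws and densities, and $\lambda=\log(q^+/q^-)$.

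The average of $v(Y,Y_i)$ over $n<i<n+k$ estimates $\Err\{v\}$ with mean squared error at most $1/(k-1)$. The same is then true of the posterior mean $\int v\,q^+d\nu$. Since $\int v\,q^-d\nu$ is a function of $Y$, it suffices to prove that $\norm{q^+-q^-}_1\to0$ in probability.

The conditional mutual information between two new observations is $h(k+1)-h(k)$ given the fine data, and $h(1-k)-h(-k)$ given the coarse data. Both tend to zero by \eqref{eq:plateau}. By Pinsker's inequality,
\begin{equation}\label{eq:prod}
 \text{the law of two new observations given the fine (coarse) data is close to $q^+\otimes q^+$ ($q^-\otimes q^-$),}
\end{equation}
in the sense that the expected total variation distance tends to zero.

Combine this with \eqref{eq:disp}. If $\eta=\eta_n\to0$ slowly enough, then with probability tending to one,
\[
 \iint\min\big(|\lambda(y)-\lambda(y')|^2,1\big)\,q^+(dy)\,q^+(dy')\le\eta^3 .
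\]
By Fubini's theorem and Markov's inequality, there is then a number $c$ such that $E=\{|\lambda-c|\le\eta\}$ has $q^+(E)\ge1-\eta$. It follows that
\[
 \tfrac12\norm{q^+-q^-}_1=\int(1-e^{-\lambda})_+\,q^+d\nu\le\eta+(c+\eta)_+ .
\]
It remains to show that $c\le o(1)$ with probability tending to one.

\emph{Case b).}
By convexity, $\KL(q^-\|q^+)\le\kappa$. Hence $1-q^-(E)\le(\kappa+\log2)/\log(1/\eta)\to0$. The claim follows from $1\ge q^+(E)\ge e^{c-\eta}q^-(E)$.

\emph{Case a).}
Both $q^+$ and $q^-$ have first marginal $\mu$, so $e^{\lambda(\phi,z)}=q^+(z|\phi)/q^-(z|\phi)$. Let
\[
 G=\big\{(\phi,z):q^-(z|\phi)\ge(1+\gamma)/2\big\}.
\]
For large $n$, the guessing rule is a function of the coarse data. Given these data, its posterior mean accuracy is at least $\frac12+\gamma-o(1)$ in probability. It is also at most
\[
 \int\max_zq^-(z|\phi)\,\mu(d\phi)\le\frac{1+\gamma}2+q^-(G).
\]
So $q^-(G)\ge\gamma/3$ with probability tending to one.

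The set $G$ is a function of the coarse data. By \eqref{eq:prod}, the variance of $\int_Gp_{x_0}d\nu$ given these data tends to zero in mean. Since $q^\pm(G)$ are the fine and coarse posterior means of this quantity, $q^+(G)-q^-(G)\to0$ in probability.

In particular, with probability tending to one, $G\cap E$ is not empty. At any of its points, $1\ge q^+(z|\phi)\ge e^{c-\eta}(1+\gamma)/2$. Now if $(\phi,z)\in G\setminus E$, then for large $n$
\[
 q^+(E|\phi)\le e^{c+\eta}q^-(E|\phi)\le e^{c+\eta}\,\frac{1-\gamma}2\le e^{2\eta}\,\frac{1-\gamma}{1+\gamma}\le1-\gamma .
\]
Since $q^+(E)\ge1-\eta$, such probes have $\mu$-measure at most $\eta/\gamma$. Therefore
\[
 q^+(G)\ge e^{c-\eta}q^-(G\cap E)\ge e^{c-\eta}\big(q^-(G)-\eta/\gamma\big).
\]
With $q^-(G)\ge\gamma/3$ and $q^+(G)-q^-(G)\to0$, this gives $c\le o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
We check the hypothesis of Theorem~\ref{thm:inverse}, and choose $v$ so that $\Err\{v\}$ is a fixed continuous, strictly monotone function of $\norm{\hat x-x_0}\in[0,2]$. Inverting this function gives the result.

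\emph{Case a).}
If $\tau\ne0$, a constant guess has a fixed accuracy greater than $\frac12$. If $\tau=0$, let $n'=\lfloor n/2\rfloor$ and $d=\frac1{n'}\sum_{i\le n'}z_i\phi_i$. Then $\langle d,x_0\rangle\to\sqrt{2/\pi}$, and the component of $d$ orthogonal to $x_0$ has law $\Nn(0,\mathrm{Id}_{N-1}/n')$. When $N=O(n)$, the angle $\vartheta$ between $d$ and $x_0$ therefore stays below a constant less than $\pi/2$, with probability tending to one. The guess $\sign\langle\phi,d\rangle$ has accuracy $1-\vartheta/\pi$, as required.

Take $v=\ind\{z\ne\sign(\langle\phi,\hat x\rangle-\tau)\}$. Bivariate Gaussian orthant probabilities increase strictly with the correlation, so $\Err\{v\}$ is continuous and strictly decreasing in $\langle\hat x,x_0\rangle$.

\emph{Case b).}
With $\nu=\mu\otimes\Nn(0,\sigma^2)$, we have $\log p_x=(z\langle\phi,x\rangle-\frac12\langle\phi,x\rangle^2)/\sigma^2$. So \eqref{eq:A} holds uniformly in $N$, and $\KL(p_x\|p_{x'})\le2/\sigma^2$. The choice $v=\frac12+\frac12\cos(z-\langle\phi,\hat x\rangle)$ gives
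\[
 \Err\{v\}=\tfrac12+\tfrac12\exp\big(-\tfrac12(\sigma^2+\norm{\hat x-x_0}^2)\big).\qedhere
\]
\end{proof}

\end{document}
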